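\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\SO}{\tilde O}
\newcommand{\Os}{O^{*}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{Computing the Characteristic Polynomial of Integer Toeplitz\\
and Hankel Matrices in Almost Optimal Randomized Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
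\maketitle

\begin{abstract}
We give a Monte Carlo algorithm for the characteristic and minimal polynomials of an
$n\times n$ Toeplitz, Hankel or Toeplitz+Hankel matrix with $\beta$-bit integer entries.
For every fixed $\epsilon>0$ it uses $O((n^2\beta)^{1+\epsilon})$ bit operations. The
output can have $\Omega(n^2\beta)$ bits, so this is optimal up to~$\epsilon$. The algorithm
needs neither a genericity assumption nor fast matrix multiplication. It extends to integer
matrices of displacement rank $\alpha$ with $\beta$-bit entries and generators, at the price
of a factor $\alpha^{C}$, where $C$ depends on $\epsilon$. With Chinese remaindering, earlier
structured algorithms for the characteristic polynomial give the exponent $3$ in $n$, and the
exponent $3-1/\omega\ge 2.5$ for generic matrices, where $\omega$ is the exponent of matrix
multiplication.
\end{abstract}

\noindent\textbf{Keywords.} Characteristic polynomial, minimal polynomial, Toeplitz matrix,
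Hankel matrix, displacement rank, bit complexity, $p$-adic lifting.

\section{Introduction}

We study the bit complexity of computing $\det(yI-T)$ when $T\in\ZZ^{n\times n}$ is Toeplitz
or Hankel, or more generally has small displacement rank $\alpha$ (see
Section~\ref{sec:disp}). If the entries have $\beta$ bits, the answer has $\SO(n^2\beta)$
bits. The example $T=2^{\beta-1}I$ shows that $\Omega(n^2\beta)$ bits may be needed. In the
next two paragraphs $\alpha$ is constant.

Over a field, one structured determinant costs $\SO(n)$ operations~\cite{Pan01}. Interpolation
then yields the characteristic polynomial in $\SO(n^2)$ operations, and Chinese remaindering
yields it over $\ZZ$ in $\SO(n^3\beta)$ bit operations. Karpman, Pernet, Signargout and
Villard~\cite{KPSV21}, building on~\cite{Vil18}, reduced the first bound to
$\SO(n^{2-1/\omega})$ for generic matrices. Over $\ZZ$ this gives
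$\SO(n^{3-1/\omega}\beta)$, again for generic matrices, and the exponent is at least $2.5$
whatever the value of $\omega$. One may also ignore the structure. Kaltofen and
Villard~\cite{KV05} obtained an exponent close to $2.7$ for dense integer matrices, and
Villard~\cite{Vil26} recently gave a division-free algorithm with $O(n^\omega)$ ring
operations. Even a bit complexity of $\SO(n^\omega\beta)$ would match the size of the output
only if $\omega=2$, whereas the best bound announced is $\omega\le 9/4$~\cite{OAI26}.

More is known for Sylvester matrices and for multiplication matrices of commutative
algebras~\cite{PSV24,NSSV26}. Over finite fields there are almost linear bounds for
these~\cite{KU11,HL21a,Vil23}, under genericity assumptions in the case of resultants. Such
methods depend on cheap giant steps. For a Toeplitz matrix this tool is missing, since the
displacement rank of $T^k$ can grow linearly with $k$. Recent work on general structured
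polynomial matrices~\cite{BNP26} still proceeds by evaluation and interpolation.

Our contribution is a Monte Carlo algorithm that reaches the size of the output. For every
$\epsilon>0$ there is a constant $C$ such that it computes the characteristic and minimal
polynomials of \emph{any} Toeplitz-like, Hankel-like or Toeplitz+Hankel-like integer matrix,
with $\beta$-bit entries and $\beta$-bit integer generators, in
\[
O\big(\alpha^C (n^2\beta)^{1+\epsilon}\big)
\]
bit operations (Theorem~\ref{thm:main}). For matrices over $\ZZ[y]$ whose entries and
generators have degree at most $d$ and $\beta$-bit coefficients, the determinant is obtained
in $O(\alpha^C(n^2d(d+\beta))^{1+\epsilon})$ bit operations, also by a Monte Carlo algorithm
(Corollary~\ref{cor:det}). These are bounds on bit complexity over $\ZZ$. We do not obtain
an almost linear number of operations over an abstract field. The constant $C$ grows quickly
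as $\epsilon$ decreases, and we make no claim of practicality.

The algorithm encodes the logarithmic derivative of $\det(yI-T)$ by a few congruences between
polynomials in an auxiliary variable $x$. Their coefficients have degree $O(n)$ in $x$ and at
most one in $y$. One round divides the degrees in $x$ by about $k$, a small power of $n$, and
multiplies the degrees in $y$ by about $k$. The number of coefficients grows only by a factor
polynomial in $\alpha\log n$, and after a constant number of rounds the system can be solved
directly. For special inputs, part of the problem may resist this exchange of degrees. That
part appears as common factors of certain determinants, and we carry it along in congruences
whose moduli have small degree in $x$. This is the subject of Section~\ref{sec:cong}.

Each round solves a few two-level Toeplitz systems with about $kn$ unknowns. We do not know
how to do this in almost linear time over a field. We therefore work modulo a high power of a
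single small prime $p$. A quadratic precomputation is made once modulo $p$ for each system,
after which each $p$-adic digit costs quasi-linear time (Section~\ref{sec:padic}). There are
about $n\beta$ digits, so the precomputation is absorbed. Section~\ref{sec:main} assembles the
algorithm.

Several ideas come from earlier work. Trading dimension for degree is the principle of the
determinant algorithms in~\cite{GJV03,Vil18,Vil26}. Relations of several different bidegrees
are used in~\cite{NSSV26}, and in the amortized evaluation algorithm of van der Hoeven and
Lecerf~\cite{HL21b}. Lifting from an inverse modulo $p$ is due to Dixon~\cite{Dix82}, and we
use its divide and conquer form~\cite{BL12}, as does~\cite{Vil26}. Inverses of two-level
Toeplitz matrices are studied in~\cite{KMS13,Sak17}. The way we sample such an inverse at
dyadic scales is close in spirit to the dichotomic selection strategy of van der Hoeven and
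Larrieu~\cite{HLa18}.

\paragraph{Notation.}
We set $F=\Q(y)$ and $R=F[x]$, and $R_{<\delta}$ is the space of polynomials of degree less
than $\delta$. A dot denotes differentiation in $y$, and $\partial$ differentiation in $x$.
A polynomial of $\Q[x,y]$ is \emph{primitive} if its coefficients in $\Q[y]$ are coprime.
Congruences and gcds are taken in $R$, and gcds are chosen primitive. By Gauss's lemma, if a
primitive polynomial divides an element of $\Q[x,y]$ in $R$, the quotient is in $\Q[x,y]$.
The symbol $\SO$ hides logarithmic factors. The symbol $\Os$ also hides factors polynomial in
the number of blocks, unknowns and congruences of the object under discussion. Bit operations
are counted on a random access machine.

\section{Material for rank displacement structures}\label{sec:disp}

Let $Z$ be the $n\times n$ lower shift matrix, $n\ge2$, and let $U=Z+Z\tp$. A matrix $M$ is
Toeplitz-like, Hankel-like or Toeplitz+Hankel-like of displacement rank $\alpha\le n$ when,
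respectively,
\[
M-ZMZ\tp,\qquad ZM-MZ\tp,\qquad UM-MU
\]
equals $GH\tp$ for \emph{generators} $G,H$ with $\alpha$ columns~\cite{Pan01}. An input matrix
is given by its generators and by its first and last rows and columns. Put $E=GH\tp$ and let
$e$ be the last unit vector. From $Z\tp Z=I-ee\tp$ one finds that $UM-MU$ equals
\[
Z\tp E-EZ+ZMee\tp-ee\tp MZ\tp \qquad\text{or}\qquad E-Z\tp EZ+Z\tp Mee\tp-ee\tp MZ
\]
in the first and second case. It is thus enough to treat the third class, with $2\alpha+2$ in
place of $\alpha$. If $M$ is the sum of a Toeplitz and a Hankel matrix, $UM-MU$ vanishes
outside its border, so generators with four columns can be read off.

\begin{proposition}[{\cite{Kal94}, \cite[Ch.~5]{Pan01}}]\label{prop:kal}
Given generators of length $\gamma$ for an $N\times N$ Toeplitz-like matrix over $\Fp$, one can
compute its rank and, if it is nonsingular, generators for its inverse in $\SO(\gamma^2N)$
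operations, with failure probability $N^{O(1)}/p$. The inverse and its transpose can then be
applied to a vector in $\SO(\gamma N)$ operations.
\end{proposition}

\subsection{Structured Matrices as Maps on Polynomials}

Define $Q_{-1}=0$, $Q_0=1$, $Q_{i+1}=xQ_i-Q_{i-1}$, and let $f=Q_n$. We identify $F^n$ with
$R_{<n}$ by sending the unit vector $e_i$ to $Q_i$, for $0\le i<n$. Then $U$ becomes
multiplication by $x$ modulo $f$. The identity $Q_{m+i}=Q_mQ_i-Q_{m-1}Q_{i-1}$ gives a divide
and conquer conversion to the monomial basis, with $O(\log n)$ levels of polynomial products.

Let $M\in F^{n\times n}$ satisfy $UM-MU=GH\tp$. Let $m$ and $g_j$ be the polynomials that
correspond to the first column of $M$ and to column $j$ of $G$. Let $\lambda_j$ be the linear
form given by column $j$ of $H$, and put $h_j=\sum_i H_{i,j}Q_{n-1-i}$.

\begin{lemma}\label{lem:poly}
For $v\in R_{<n}$, write $h_jv=q_jf+r_j$ with $q_j,r_j\in R_{<n}$. Then
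\[
\lambda_j(v)=[x^{n-1}]\,r_j\qquad\text{and}\qquad Mv\equiv mv-\sum_j g_jq_j \pmod f .
\]
\end{lemma}
\begin{proof}
The recurrence gives $(xI-U)^{-1}e_0=(Q_{n-1},\dots,Q_0)\tp/f$. Hence
$\lambda_j(U^ie_0)$ is the coefficient of $x^{-1}$ in the expansion of $x^ih_j/f$ at infinity.
This proves the first formula for $v=x^i$, and so for all $v$. The second formula holds for
$v=1$. If $\deg v<n-1$, replacing $v$ by $xv$ replaces $q_j$ by $xq_j+\lambda_j(v)$, while
$M(xv)=UMv-\sum_j\lambda_j(v)g_j$. The claim follows by induction on the monomials.
\end{proof}

\subsection{A Trace Formula}

\begin{lemma}\label{lem:trace}
Suppose that $M$ is nonsingular. Let $X=M^{-1}\dot M$, and let $\dot\lambda_j$ be the form given
by column $j$ of $\dot H$. The logarithmic derivative of $\det M$ is
\begin{equation}\label{eq:trace}
\tr X=[x^{n-1}]\,X\partial f+\sum_j\Big(\lambda_j(\partial M^{-1}\dot g_j)
+\dot\lambda_j(\partial M^{-1}g_j)-\lambda_j(X\partial M^{-1}g_j)\Big).
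\end{equation}
\end{lemma}
\begin{proof}
For $v\in R_{<n}$ we have $Uv=xv-([x^{n-1}]v)f$, and therefore
$(\partial U-U\partial)v=v-([x^{n-1}]v)\,\partial f$. Composing with $X$ and taking traces gives
\[
\tr X=[x^{n-1}]\,X\partial f+\tr\big((UX-XU)\partial\big).
\]
Taking the commutator of $U$ with $MX=\dot M$ gives
$UX-XU=M^{-1}(\dot GH\tp+G\dot H\tp-GH\tp X)$, and \eqref{eq:trace} follows.
\end{proof}

\section{Material for bivariate polynomials}\label{sec:biv}

A \emph{mosaic} of format $(a,b)$ with $t$ blocks is a matrix with at most $t$ block rows and
$t$ block columns, subject to two conditions. The rows of a block row, and the columns of a
block column, are indexed by a rectangle $[0,a')\times[0,b')\subset\ZZ^2$ with $a'\le a$ and
$b'\le b$. Inside each block, the entry of index $(i,j)$ depends only on $i-j$. Linear
identities between unknown bivariate polynomials of bounded degrees, possibly modulo a power
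of $y$, are described by mosaics.

We first describe our algorithm over $\Q$, using three kinds of \emph{basic operations}.
\begin{enumerate}
\item[(a)] Linear combinations, products, exact divisions and Taylor shifts of polynomials in
$x$ and $y$, inverses and primitives of power series, and evaluation and interpolation in $y$
at integers. The \emph{size} is the number of coefficients of the dense input and output.
\item[(b)] The rank of a mosaic, or the solution of a system whose matrix is a nonsingular
mosaic. The size is $t^2ab$.
\item[(c)] The remainder of $w\in\Q[x,y]$ modulo $(\Gamma,y^m)$, where the leading coefficient
of $\Gamma$ in $x$ does not vanish at $y=0$. The size is the number of coefficients of $w$
plus $m\deg_x\Gamma$.
\end{enumerate}
A \emph{stage} is a set of basic operations none of which uses the result of another. The
\emph{depth} of a computation is its number of stages, and its \emph{size} is the sum of the
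sizes of its operations.

Some integers will be called \emph{random}. Each claim about random integers holds unless they
form a zero of a certain nonzero polynomial, which is determined by earlier choices and has
degree polynomial in the size $S$ of the computation. There are $S^{O(1)}$ such claims. By the
Schwartz--Zippel lemma, they all hold with probability at least $0.99$ if we draw from
$\{1,\dots,S^{c}\}$ for a large enough constant $c$. We assume from now on that they hold.

Determinants and adjugates of $r\times r$ polynomial matrices take $r^{O(1)}$ sums and
products~\cite{Ber84}. The gcd of two univariate polynomials reduces to operations (b) with
$b=1$: its degree is the corank of the Sylvester matrix, and the B\'ezout cofactors solve the
corresponding subresultant system~\cite[Ch.~6]{GG13}. For a longer list, we take the gcd of
the first polynomial with a random combination of the others. To compute the gcd in $R$ of
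$f_0\neq0,f_1,\ldots\in\Q[x,y]$, we specialize $y$ at $\deg_yf_0+1$ random integers, scale the
monic univariate gcds by the leading coefficient of $f_0$, interpolate, and remove the
content. Only the specializations of $f_1,f_2,\dots$ are needed for this.

\begin{lemma}\label{lem:kernel}
A random element of the kernel of a mosaic $\cM$ of format $(a,b)$ can be computed in depth
$O(1)$ and size $\Os(ab)$. Here ``random'' means the image of a vector of random integers under
an isomorphism $\Q^\kappa\to\ker\cM$.
\end{lemma}
\begin{proof}
Let $\mathcal K$ be a subspace of the source of $\cM$, and take a rectangle with
$\kappa'\le\dim\mathcal K$ points. We claim that a new block row indexed by this rectangle,
with random coefficients, has rank $\kappa'$ on $\mathcal K$. It suffices to exhibit one such
block row. In block column $\iota$, take the entries
$\sum_{l=1}^{\kappa'}c_{l,\iota}\,\xi_l^{\,i-j}$, with $\xi_l\in(\Q^*)^2$. Row $i$ is then
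$\sum_l\xi_l^{\,i}\psi_l$, where
$\psi_l(u)=\sum_{\iota,j}c_{l,\iota}\xi_l^{-j}u_{\iota,j}$. Forms of this shape span the dual
space. So for generic $\xi_l$ and $c_{l,\iota}$, the $\psi_l$ are independent on $\mathcal K$
and the matrix $(\xi_l^{\,i})$ is invertible. This proves the claim.

Compute the rank of $\cM$, and hence $\kappa=\dim\ker\cM$. Split $\kappa$ indices into at most
$t+2$ rectangles and apply the claim to each in turn. This gives a mosaic $\mathcal R$ with
$\kappa$ rows that is injective on $\ker\cM$. The same construction for $\cM\tp$ gives a mosaic
$\mathcal R'$ whose columns are a basis of a complement of the image of $\cM$. The mosaic
$\big(\begin{smallmatrix}\cM&\mathcal R'\\ \mathcal R&0\end{smallmatrix}\big)$ is nonsingular,
and its inverse maps $(0,z)$ to $(u,0)$, with $u\in\ker\cM$ and $\mathcal Ru=z$.
\end{proof}

We also use the following property of minimal bases.

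\begin{theorem}[\cite{For75}]\label{thm:forney}
Let $V\subseteq F^N$ be a subspace. If the vector of maximal minors of a basis of $V$ is
proportional to a vector of polynomials of degree at most $h$, then $V$ has a basis in
$\Q[y]^N$ whose degrees sum to at most $h$.
\end{theorem}

\section{Computing modulo a prime power}\label{sec:padic}

\subsection{Applying the Inverse of a Mosaic}

\begin{proposition}\label{prop:solver}
Let $\cM$ be a mosaic of format $(a,b)$ over $\Fp$, and let $N=ab$. With $\Os(N^2)$ operations
and failure probability $\Os(N^{O(1)})/p$, one can compute the rank of $\cM$ and, if $\cM$ is
nonsingular, data from which $\cM^{-1}$ can be applied to any vector in $\Os(N)$ operations.
\end{proposition}
\begin{proof}
We may assume that $a\ge b$ and that both are powers of two. Ordering the indices line by line
shows that $\cM$ has at most $tb$ Toeplitz block rows and block columns. It is therefore
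Toeplitz-like of displacement rank $O(tb)$, after padding with zeros if it is not square.
Proposition~\ref{prop:kal} gives its rank in $\Os(b^2N)\subseteq\Os(N^2)$ operations. If $\cM$ is
nonsingular, a system with matrix $\cM$ or $\cM\tp$ can then be solved in $\Os(bN)$ operations.
We show that $\Os(b)$ such solutions provide the required data.

\emph{A projector.} Let $\mathbb T=\ZZ/2a\ZZ\times\ZZ/2b\ZZ$. Extend each block of $\cM$ to a
two-level circulant matrix indexed by $\mathbb T$, and call $\mathcal C$ the resulting block
matrix. Then $\cM$ is the submatrix of $\mathcal C$ with a certain set $\Omega'$ of rows and a
certain set $\Omega$ of columns. Let $\mathcal I$ be the disjoint union of the column indices
and the row indices of $\mathcal C$. It consists of at most $2t$ copies of $\mathbb T$, on
which $\mathbb T$ acts by translation. The graph
$\cG=\{(u,\mathcal Cu)\}\subset\Fp^{\mathcal I}$ is invariant under translation. Let
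$\cD\subset\mathcal I$ consist of $\Omega'$ and of the column indices outside $\Omega$.

As $\cM$ is nonsingular, an element of $\cG$ can be prescribed on $\cD$ in exactly one way. Let
$E$ be the projector onto $\cG$ along the vectors supported outside $\cD$. It contains
$\cM^{-1}$ as a submatrix. A column or a row of $E$ costs one solution with $\cM$ or $\cM\tp$
and two products by $\mathcal C$ or $\mathcal C\tp$. The matrix $E^*=I-E\tp$ is a projector of
the same kind: its image $\cG^\perp$ is invariant under translation, and its kernel consists of
the vectors supported in $\cD$.

\emph{Boundary layers.} For $0\le j\le j_{\max}=\log_2(2a)$, put $a_j=2a/2^j$ and
$b_j=\max(1,2b/2^j)$. Partition each copy of $\mathbb T$ into $a_j\times b_j$ rectangles, the
tiles of scale $j$. Let $\cB_0=\mathcal I$. For $j\ge1$, let $\cB_j$ be the set of indices that
can be moved into or out of $\cD$ by a translation $(h_1,h_2)$ with $|h_1|<a_j$ and
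$|h_2|<b_j$. These sets decrease, and $\cB_{j_{\max}}$ is empty.

In each copy of $\mathbb T$, the set $\cD$ is a rectangle or the complement of one. Hence
$\cB_j$ lies in two vertical bands of width $O(a_j)$ and, only if $b_j>1$, two horizontal bands
of height $O(b_j)$. It therefore meets $n_j=O(t\min(2^j,b))$ tiles of scale $j+1$, and
\begin{equation}\label{eq:tiles}
n_j^2\,a_{j+1}b_{j+1}=O(t^2N).
\end{equation}

\emph{A recursion.} Let $P_j$ and $P$ be the coordinate projectors onto $\cB_j$ and $\cD$. For
$i\in\cB_j$ write $i=i_0+h$, where $i_0$ is the lower left corner of the tile of scale $j+1$
that contains $i$. Let $A_j$ be the matrix whose column $i$ is the translate by $h$ of column
$i_0$ of $E$, and whose columns outside $\cB_j$ are zero. These columns lie in $\cG$, so
$EA_j=A_j$. Column $i$ of $P_j-A_j$ is the translate by $h$ of column $i_0$ of $I-E$, and the
latter is supported outside $\cD$. The part of the translate that lies in $\cD$ is therefore
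supported in $\cB_{j+1}$. Since $E=EP$, we get
\[
EP_j=A_j+EP_{j+1}K_j,\qquad\text{where } K_j=P_{j+1}P(P_j-A_j).
\]
The same argument, with $I-P$ in place of $P$, gives $E^*P_j=A_j^*+E^*P_{j+1}K_j^*$.

Put $\Sigma_j=P_jEP_j$. Multiply the identity for $E^*$ on the left by $P_{j+1}$ and transpose.
This expresses $P_jEP_{j+1}$ in terms of $\Sigma_{j+1}$, and substitution in the identity for
$E$ gives
\[
\Sigma_j=P_jA_j+\Big(P_{j+1}-(P_{j+1}A_j^*)\tp-(K_j^*)\tp(P_{j+1}-\Sigma_{j+1})\Big)K_j .
\]
Only entries of $A_j$ and $A_j^*$ with both indices in $\cB_j$ occur here. They lie in $n_j^2$
two-level Toeplitz blocks, one for each pair of tiles. By \eqref{eq:tiles}, applying $\Sigma_j$
thus costs $\Os(N)$ operations and one application of $\Sigma_{j+1}$. Finally $\Sigma_0=E$ and
$\Sigma_{j_{\max}}=0$, and the data used consist of $2\sum_jn_j=\Os(b)$ rows and columns of $E$.
\end{proof}

\subsection{Remainders}

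\begin{theorem}[{\cite[Sec.~4]{KU11}}]\label{thm:ku}
Fix $\eta>0$ and the number $v$ of variables. A polynomial over $\ZZ/q\ZZ$ of degree less than
$d$ in each variable can be evaluated at $N$ points in $O(((d^v+N)\log q)^{1+\eta})$ bit
operations.
\end{theorem}

The next lemma follows the reduction of modular composition to evaluation
in~\cite{KU11,PS13}.

\begin{lemma}\label{lem:rem}
Fix $\eta>0$. Over $\ZZ/p^L\ZZ$, with $p$ larger than a suitable power of $S$, an operation (c)
of size $S$ costs $O((S\log p^L)^{1+\eta})$ bit operations, provided the leading coefficient of
$\Gamma$ is a unit modulo $y$.
\end{lemma}
\begin{proof}
Let $g=\deg_x\Gamma$, let $c$ be a large constant, and put $d=\lceil S^{1/c}\rceil$. Using
base $d$ expansions of the exponents, write
$w=\hat w(x,x^d,x^{d^2},\dots,y,y^d,y^{d^2},\dots)$. Here $\hat w$ has $v\le2c$ variables and
degree less than $d$ in each, and $d^v\le d^2S$. Reduce the $v$ arguments modulo $(\Gamma,y^m)$
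by repeated squaring. Substituting these remainders in $\hat w$ gives a polynomial congruent to
$w$, of degrees less than $2cdg$ in $x$ and $2cdm$ in $y$. Evaluate the remainders on a grid of
these dimensions, evaluate $\hat w$ at the resulting $O(d^2S)$ points by
Theorem~\ref{thm:ku}, interpolate, and reduce. The cost is
$O((d^2S\log p^L)^{1+\eta/2})$, which is within the bound for $c$ large enough.
\end{proof}

\subsection{Cost of a Rational Computation}

\begin{theorem}\label{thm:sim}
Fix $\eta>0$. Consider a computation over $\Q$ of depth at most $\vartheta$ and size at most
$S$, whose mosaics have at most $t$ blocks. Suppose that its inputs, including the random ones,
are integers of at most $B_0$ bits, and that its outputs are integers of at most $B$ bits. Put
$\ell=\vartheta\log S+\log B_0$. Apart from reading the inputs, which takes quasi-linear time,
the outputs can be computed with probability at least $0.98$ in
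\[
(t\ell)^{O(1)}\big(S^2+(SB)^{1+\eta}\big)
\]
bit operations.
\end{theorem}
\begin{proof}
Call \emph{critical} the nonzero inputs and outputs of the basic operations, the numbers that
these operations invert, and, for each mosaic, one nonzero minor of order equal to its rank.
The numbers inverted are leading or constant coefficients, differences of evaluation points,
and integers up to $S$. There are $S^{O(1)}$ critical numbers. By Cramer's rule, each is a
quotient of two integer polynomials in the inputs of its operation, with degrees and
coefficient lengths $S^{O(1)}$. If all numbers are written over a common denominator, one stage
thus multiplies their bit length by $S^{O(1)}$. The numerators and denominators of the critical
numbers therefore involve at most $S^{O(\vartheta)}B_0$ primes. A random prime $p$ with
$c\ell$ bits, for a large constant $c$, avoids them with probability at least $0.99$. It can be
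generated in $\ell^{O(1)}$ bit operations.

For such a prime, degrees and ranks are the same modulo $p$ as over $\Q$, and every basic
operation commutes with reduction modulo $p^L$. Let $L$ be the least power of two with
$p^L>2^{B+1}$, so that $\log p^L=O(B+\ell)$. We run the computation in $\ZZ/p^L\ZZ$ and read
the outputs as symmetric residues.

Operations (a) take a quasi-linear number of ring operations~\cite{GG13}, and operations (c)
are covered by Lemma~\ref{lem:rem}. For an operation (b) with $N=ab$, we apply
Proposition~\ref{prop:solver} modulo $p$. A nonsingular system is solved modulo $p^L$ by solving
it modulo $p^{L/2}$, dividing the residual by $p^{L/2}$, and solving again modulo $p^{L/2}$.
This uses $L$ solutions modulo $p$, each with $\Os(N)$ operations in $\Fp$. The products by the
mosaic cost $\Os(N)\,\SO(\log p^L)$ bit operations at each of the $\log_2L$ levels of the
recursion. Summing over all operations, and using $\sum N^2\le S^2$, gives the bound.
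\end{proof}

\section{An algorithm based on systems of congruences}\label{sec:cong}

A \emph{system} has unknowns $u_i\in R_{<\delta_i}$, for $0\le i<r$, and $s$ congruences
\[
w_eu\equiv0\pmod{\Gamma_e},
\]
where $w_e\in\Q[x,y]^{1\times r}$ and $\Gamma_e$ is primitive. We call $\delta_i$ the
\emph{length} of $u_i$, and we require $\delta_0=\delta_1=1$. Congruences whose modulus has
degree zero in $x$ are void and are always dropped. The system \emph{represents} $\rho\in F$ if
its solutions form a line over $F$, spanned by a vector with $u_0=1$ and $u_1=\rho$.

The \emph{width} of a congruence is $g_e=\max(\deg_xw_e,\deg_x\Gamma_e)$. For $a\le W$, the
system has \emph{type} $(a,W)$ if, for all $i$ and $e$,
\begin{equation}\label{eq:type}
\delta_i\le a,\qquad g_e\le a,\qquad a\deg_y\Gamma_e\le W,\qquad g_e\deg_yw_e\le W .
\end{equation}
Such a system has $\Os(W)$ coefficients. Note that a narrow congruence may have coefficients of
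very high degree in $y$, although its modulus may not.

\paragraph{Principle of the algorithm.}
We build a system of type $(2n,O(n))$ from the input matrix, and then decrease $a$ while
keeping $W$ almost unchanged. To do so, we express the unknown vector in a matrix of solutions
that slightly exceed the prescribed lengths. The new coordinates have small degree in $x$.
They are subject to congruences whose moduli are small but whose coefficients are too large,
and a last step shortens these coefficients.

\subsection{The Initial System}

\begin{proposition}\label{prop:init}
Let $M\in\ZZ[y]^{n\times n}$ be nonsingular, with $UM-MU=GH\tp$, where $M$, $G$ and $H$ have
degree at most $d\ge1$. Let $\rho$ be the logarithmic derivative of $\det M$, or let
$\rho=z_1\tp M^{-1}z_2$ for given $z_1,z_2\in\ZZ^n$. A system of type $(2n,2nd)$ that represents
$\rho$, with $O(\alpha^2)$ unknowns and congruences, can be built in depth $\Os(1)$ and size
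$\Os(nd)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:poly}, the relation $z=Mv$ is expressed by the identities
\[
h_jv=q_jf+r_j\quad(0\le j<\alpha),\qquad mv-\sum_jg_jq_j=qf+z,
\]
with unknowns in $R_{<n}$. Either one of $v$ and $z$ determines all the other unknowns. So we
can express the application of $M^{-1}$. The same holds for the application of $\dot M$, which
has generators $(\dot G\ \ G)$ and $(H\ \ \dot H)$. The coefficient of $x^{n-1}$ in $v$ is the
scalar $c$ such that $v=cx^{n-1}+\tilde v$ with $\tilde v\in R_{<n-1}$. With
Lemma~\ref{lem:poly}, this also expresses the forms $\lambda_j$, $\dot\lambda_j$ and $z_1\tp$.

It remains to express the derivatives in \eqref{eq:trace}. Each of $M^{-1}g_j$ and
$M^{-1}\dot g_j$ is a component of the unique solution $u$, with the prescribed lengths, of
polynomial identities $\mathcal Pu=b$. Then $u'=\partial u$ satisfies
$\mathcal Pu'=\partial b-(\partial\mathcal P)u$ with the same lengths. It is the only such
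solution, because the homogeneous system has no nonzero solution. We add $u'$ to the unknowns,
together with these identities.

In this way $\rho$ is expressed by $O(\alpha^2)$ identities with a unique solution. Their terms
have degree less than $2n$ in $x$, and their coefficients have degree at most $d$ in $y$. Let
$u_1$ be the result, multiply the constant terms by $u_0$, and write each identity as a
congruence modulo $x^{2n}$.
\end{proof}

\subsection{Shortening a Congruence}

\begin{lemma}\label{lem:short}
Let $\Gamma$ be primitive, let $w\in\Q[x,y]^{1\times r}$, and let $N$ satisfy
\begin{equation}\label{eq:N}
(\deg_xw+\deg_x\Gamma)\deg_y\Gamma\le N,\qquad (1+\deg_yw)\deg_x\Gamma\le N .
\end{equation}
For $u\in R^r$, the congruence $wu\equiv0\pmod\Gamma$ is equivalent to $O(\log N)$ congruences
$w'u\equiv0\pmod{\Gamma'}$. In each of them, $\Gamma'$ is a primitive divisor of $\Gamma^2$, the
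width $g'$ is at most $2\deg_x\Gamma$, and $g'\deg_yw'=O(rN)$. They can be computed in depth
$\Os(1)$ and size $\Os(N+(1+\deg_xw)(1+\deg_yw))$.
\end{lemma}
\begin{proof}
Let $g=\deg_x\Gamma\ge1$, and put $\tau=\lceil17N/g\rceil$, $B=8r\tau$ and $m=B+\tau$. After a
random translation of $y$, the leading coefficient of $\Gamma$ does not vanish at $0$. Compute
the remainder $\bar w$ of $w$ modulo $(\Gamma^2,y^m)$.

Let $\cL$ be the $\Q$-space of the $\mu\in\Q[x,y]$ with $\deg_x\mu<2g$ and $\deg_y\mu<B$ such
that the remainder $w'$ of $\mu\bar w$ modulo $(\Gamma^2,y^m)$ has degree less than $B$ in $y$.
This imposes $2gr\tau=gB/4$ linear conditions. The pairs $(\mu,w')$ are read from the kernel of
the mosaic of format $(4g,m)$ that expresses $w'-\mu\bar w-q\Gamma^2\equiv0$ modulo $y^m$. Take a
random pair by Lemma~\ref{lem:kernel}.

If all elements of $\cL$ have a common primitive factor of degree $\gamma$ in $x$, then
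$\dim\cL\le(2g-\gamma)B$, so $\gamma\le g/4$. At each irreducible factor of $\Gamma$, a random
$\mu$ has the least valuation that occurs in $\cL$. Hence
\begin{equation}\label{eq:mu}
\deg_x\gcd(\mu,\Gamma)\le g/4 .
\end{equation}

The entries of $\varphi=w'-\mu w$ lie in the ideal $(\Gamma^2,y^m)$. Let $\Theta$ be the gcd of
$\Gamma^2$ and these entries, and let $\pi$ be an irreducible factor of $\Gamma^2/\Theta$. Some
entry of $\varphi$ equals $\pi^j\tilde\varphi$, with $\pi\nmid\tilde\varphi$ and
$\pi^{j+1}\mid\Gamma^2$. The leading coefficient of $\pi$ is a unit modulo $y^m$, so $\pi$ is
not a zero divisor modulo $y^m$. It follows that $\tilde\varphi\in(\pi,y^m)$. The resultant in
$x$ of $\pi$ and $\tilde\varphi$ is thus a nonzero multiple of $y^{m\deg_x\pi}$. Comparison with
its degree gives
\[
m\deg_x\pi\le(B+\deg_yw)\deg_x\pi+(\deg_xw+2g)\deg_y\pi .
\]
By \eqref{eq:N}, $m-B-\deg_yw\ge16N/g$. Sum over the irreducible factors of $\Gamma^2/\Theta$,
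with multiplicities. We obtain
$(16N/g)\deg_x(\Gamma^2/\Theta)\le2(\deg_xw+2g)\deg_y\Gamma\le4N$, that is,
\begin{equation}\label{eq:theta}
\deg_x(\Gamma^2/\Theta)\le g/4 .
\end{equation}

Put $\Gamma_1=\gcd(\Theta,\mu\Gamma)$ and $\Gamma_2=\gcd(\Gamma,\mu\Gamma^2/\Theta)$. We claim
that
\[
wu\equiv0\pmod\Gamma\iff w'u\equiv0\pmod{\Gamma_1}\ \text{ and }\ wu\equiv0\pmod{\Gamma_2}.
\]
The direct implication follows from $w'\equiv\mu w\pmod\Theta$. For the converse, let
$\operatorname{val}$ be the valuation at an irreducible factor of $\Gamma$. If
$\operatorname{val}(\mu\Gamma)\ge\operatorname{val}(\Theta)$, then
$\operatorname{val}(\Gamma_2)=\operatorname{val}(\Gamma)$ and the second congruence suffices.
Otherwise $\operatorname{val}(\Gamma_1)=\operatorname{val}(\mu\Gamma)$, and the first gives
$\operatorname{val}(\mu wu)\ge\operatorname{val}(\mu\Gamma)$. This proves the claim.

The first congruence has the required form. By \eqref{eq:mu} and \eqref{eq:theta},
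$\deg_x\Gamma_2\le g/2$. We treat the second congruence recursively, with the same $N$.

The remainder and the mosaic have size $\Os(gm)=\Os(N)$. The three gcds divide $\Gamma^2$, so
they need $2\deg_y\Gamma+1$ specializations of $y$. We do not expand $\varphi$, but obtain its
specializations from those of $w$, $w'$ and $\mu$. By \eqref{eq:N}, this fits in the stated size.
\end{proof}

\subsection{Description of a Round}

\begin{algorithm}[ht]
\caption{One round}\label{alg:round}
\begin{algorithmic}[1]
\Require A system of type $(a,W)$ that represents $\rho$, and $k=2^J$ with $2\le k\le a$
\Ensure A system of type $(\Os(a/k),\Os(W))$ that represents $\rho$
\State Set aside the congruences of width at most $a/k$
\State Make the remaining congruences independent (Lemma~\ref{lem:indep})
\State Compute nonsingular matrices $S_1,\dots,S_J$ of solutions (Lemma~\ref{lem:frames})
\State Change unknowns by $u=S_Jv/D_J$, and write \eqref{eq:member}, \eqref{eq:degree},
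\eqref{eq:interface}
\State Shorten the congruences \eqref{eq:member} (Lemma~\ref{lem:short}), and restore those set
aside
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:round}
Algorithm~\ref{alg:round} is correct. Its output has $\Os(1)$ unknowns and congruences, and it
has depth $\Os(1)$ and size $\Os(kW)$.
\end{theorem}

The point of this statement is that $k$ multiplies the size of the round, but enters the new
value of $W$ only through $\log k$. We describe the steps and prove their correctness here, and
bound the type and the size in Section~\ref{sec:cost}.

\paragraph{Step 1.}
For each congruence $w_eu\equiv0\pmod{\Gamma_e}$ of width at most $a/k$, introduce a vector
$\bar u$ of $r$ new unknowns of length $\deg_x\Gamma_e$. Replace the congruence by the $r$
congruences $\bar u_i\equiv u_i\pmod{\Gamma_e}$, and set aside
$w_e\bar u\equiv0\pmod{\Gamma_e}$. The congruences that are not set aside are called
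\emph{active}. They satisfy \eqref{eq:type} and
\begin{equation}\label{eq:active}
\deg_yw_e\le kW/a .
\end{equation}
The new unknowns, together with $u_0$ and $u_1$, are the \emph{interface}. They have length at
most $a/k$. The congruences set aside impose $\Os(a/k)$ linear conditions, and the whole system
has a line of solutions. So the solutions of the active congruences form a space $\cS_0$ of
dimension $\sigma=\Os(a/k)$.

\paragraph{Step 2.}
Let $\phi:\prod_iR_{<\delta_i}\to\prod_eR/(\Gamma_e)$ be the map $u\mapsto(w_eu)_e$, where $e$
runs over the active congruences.

\begin{lemma}\label{lem:indep}
By adding one unknown for each active congruence, we can make $\phi$ surjective. The new
unknowns vanish in every solution, and \eqref{eq:type} and \eqref{eq:active} still hold.
\end{lemma}
\begin{proof}
Identify $R/(\Gamma_e)$ with $R_{<n_e}$, where $n_e=\deg_x\Gamma_e$. Consider the elements of
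the image of $\phi$ whose components before $e$ vanish. Their components of index $e$ form a
subspace $V_e$, of dimension $d_e$ say. The Wronskian of a basis of $V_e$ is nonzero, so it does
not vanish at a random integer $\xi$. Then no nonzero element of $V_e$ is divisible by
$(x-\xi)^{d_e}$. Hence $(x-\xi)^{d_e}R_{<n_e-d_e}$ is a complement of $V_e$, and the product of
these spaces is a complement of the image of $\phi$. We add to congruence $e$ a new unknown of
length $n_e-d_e$, with coefficient $(x-\xi)^{d_e}$.

The number $d_e$ is the increase in rank caused by congruence $e$. These ranks are read from
the matrices of the identities $w_eu=q_e\Gamma_e$, with additional unknowns $q_e$, at a random
value of $y$. Those matrices are mosaics of format $(3a,1)$.
\end{proof}

From now on, $r$ counts all unknowns and $s$ the active congruences. Let $\Lambda\subseteq R^r$ be
the module of solutions of the active congruences, without length restrictions, and let
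$\Delta=\prod_e\Gamma_e$. For $c\ge0$ put
\[
\cS_c=\{u\in\Lambda:\ \deg u_i<\delta_i+c\ \text{ for all } i\}.
\]
Surjectivity of $\phi$ has two consequences. First,
$\sigma=\sum_i\delta_i-\deg_x\Delta$ and $\dim\cS_c=\sigma+rc$. Second,
$R^r/\Lambda\simeq\prod_eR/(\Gamma_e)$, so $\Delta$ divides the determinant of any $r$ vectors of
$\Lambda$. If these vectors lie in $\cS_c$, the quotient has degree less than $\sigma+rc$ in $x$.

\paragraph{Step 3.}
For $1\le c\le a$, let $\cL_c$ be the $\Q$-space of the vectors of $\cS_c\cap\Q[x,y]^r$ whose
degree in $y$ is at most $4sW/c$.

\begin{lemma}\label{lem:frames}
The space $\cL_c$ contains $r$ vectors that are linearly independent over $F(x)$.
\end{lemma}
\begin{proof}
Write the identities $w_eu=q_e\Gamma_e$, with $\deg u_i<\delta_i+c$ and
$\deg q_e<3a-\deg_x\Gamma_e$, as a matrix over $\Q[y]$ with $3a$ rows for each $e$. This matrix
has full row rank because $\phi$ is surjective. Its kernel projects isomorphically onto $\cS_c$.
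The maximal minors of a basis of $\cS_c$ are therefore proportional, up to signs, to those
maximal minors of the matrix that contain all the columns of the $q_e$. In each term of such a
minor, $3a-\deg_x\Gamma_e$ of the rows of block $e$ contribute a coefficient of $\Gamma_e$, and
the other $\deg_x\Gamma_e$ contribute a coefficient of $w_e$. By \eqref{eq:type}, the minor has
degree at most
\[
\sum_e\big(3a\deg_y\Gamma_e+g_e\deg_yw_e\big)\le4sW .
\]
Take the basis of $\cS_c$ given by Theorem~\ref{thm:forney}. Fewer than $c$ of its vectors have
degree greater than $4sW/c$. So the $F$-span $V$ of $\cL_c$ has codimension less than $c$ in
$\cS_c$.

Since $\dim\cS_1-\dim\cS_0=r$, the map $u\mapsto([x^{\delta_i}]u_i)_i$ sends $\cS_1$ onto $F^r$.
Hence $\cS_1$ contains vectors $p_1,\dots,p_r$ that are independent over $F(x)$. Each space
$R_{<c}\,p_j\subseteq\cS_c$ has dimension $c$, so it contains a nonzero element of $V$. The span
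of $\cL_c$ over $F(x)$ thus contains every $p_j$.
\end{proof}

Put $c_l=\lceil a/2^l\rceil$ for $0\le l\le J$. For $1\le l\le J$, let $S_l$ be an $r\times r$
matrix whose columns are random elements of $\cL_{c_l}$, computed by Lemma~\ref{lem:kernel}. It
is nonsingular by Lemma~\ref{lem:frames}. Define
\[
D_l=\frac{\det S_l}{\Delta},\qquad Y_{l,m}=\frac{\adj(S_l)\,S_m}{\Delta}\qquad(1\le l<m\le J),
\]
the first formula being used for $l=J$ as well. Let $Y_{0,m}$ be $S_m$ with the rows
$w_eS_m/\Gamma_e$ appended. All these have entries in $\Q[x,y]$.

For any $u\in F(x)^r$, let $u^{(l)}=\adj(S_l)u/\Delta$ for $l\ge1$, and let $u^{(0)}$ be $u$
with the entries $w_eu/\Gamma_e$ appended. Then $u\in\Lambda$ if and only if $u^{(0)}$ has
entries in $R$, and in that case so do all the $u^{(l)}$. From $S_mu^{(m)}=D_mu$ we get
\begin{equation}\label{eq:trans}
D_m\,u^{(l)}=Y_{l,m}\,u^{(m)}\qquad(0\le l<m\le J).
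\end{equation}

\paragraph{Step 4.}
The new main unknown is $v=u^{(J)}$, so that $u=S_Jv/D_J$. If $u\in\cS_0$, the entries of $v$
have degree less than $\nu=\sigma+rc_J=\Os(a/k)$, and we give them the length $\nu$. Also
$\deg_xD_J<\nu$. We must express that $u$ is in $\Lambda$, that it has the right lengths, and
what its interface is.

For $0\le l<J$ let $\Theta_l=\gcd(D_{l+1},\dots,D_J)$. Then $\Theta_l$ divides $\Theta_m$ for
$l<m<J$. Choose random integers $\gamma_1,\dots,\gamma_J$ and put
$\Psi_l=\sum_{m>l}\gamma_mD_m$. Then $\Psi_l/\Theta_l$ is coprime to $\Theta_l$. For $0<l<J$,
introduce a vector $v^{(l)}$ of $r$ unknowns of length $l\deg_x\Theta_l$. With $v^{(0)}=0$ and
$v^{(J)}=v$, impose
\begin{equation}\label{eq:member}
\Psi_l\,v^{(l)}\equiv\sum_{m>l}\gamma_mY_{l,m}\,v^{(m)}\pmod{\Theta_l^{\,l+1}}
\qquad(0\le l<J).
\end{equation}

\begin{lemma}\label{lem:member}
Let $v\in R^r$ and $u=S_Jv/D_J$. The congruences \eqref{eq:member} have a solution if and only
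if $u\in\Lambda$, and this solution is then unique.
\end{lemma}
\begin{proof}
We have $u^{(J)}=v$. By \eqref{eq:trans},
$\Psi_lu^{(l)}=\sum_{m>l}\gamma_mY_{l,m}u^{(m)}$. Moreover $\Theta_l^{\,l+1}$ divides
$\Psi_l\Theta_l^{\,l}$, and it divides $\Theta_m^{\,m}$ for $l<m<J$. So if $u\in\Lambda$, the
remainders $v^{(l)}$ of $u^{(l)}$ modulo $\Theta_l^{\,l}$ satisfy \eqref{eq:member}.

Conversely, take a solution of \eqref{eq:member}. We show by descending induction on $l<J$ that
$u^{(l)}$ has entries in $R$ and is congruent to $v^{(l)}$ modulo $\Theta_l^{\,l}$. Assume this
for the indices strictly between $l$ and $J$. By \eqref{eq:trans}, $D_mu^{(l)}$ has entries in
$R$ for every $m>l$. By B\'ezout's identity, so does $\Theta_lu^{(l)}$. Comparison with
\eqref{eq:member} gives
\[
\frac{\Psi_l}{\Theta_l}\,\big(\Theta_lu^{(l)}-\Theta_lv^{(l)}\big)\equiv0
\pmod{\Theta_l^{\,l+1}}.
\]
We cancel $\Psi_l/\Theta_l$, which is invertible modulo $\Theta_l^{\,l+1}$, and divide by
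$\Theta_l$. This completes the induction. The case $l=0$ shows that $u\in\Lambda$, and the
lengths make the $v^{(l)}$ unique.
\end{proof}

Let $\mathbf s_i$ be row $i$ of $S_J$. For a polynomial $u_i$, the condition $\deg u_i<\delta_i$
means $\deg(\mathbf s_iv)<\delta_i+\deg_xD_J$. Let $\mathbf s_i^{\rm top}$ be the quotient of
$\mathbf s_i$ by $x^{\max(0,\delta_i-\nu)}$. The discarded part contributes only terms of degree
less than $\delta_i$ to $\mathbf s_iv$. The condition is therefore equivalent to
\begin{equation}\label{eq:degree}
z_i=\mathbf s_i^{\rm top}\,v,
\end{equation}
where $z_i$ is a new unknown of length $\min(\delta_i,\nu)+\deg_xD_J$. Finally, we keep each
interface unknown $u_i$ and impose
\begin{equation}\label{eq:interface}
D_J\,u_i=\mathbf s_i\,v .
\end{equation}
Both sides of \eqref{eq:degree} and \eqref{eq:interface} have degree less than $3\nu$ in $x$, so
we write these identities as congruences modulo $x^{3\nu}$.

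The solutions of \eqref{eq:member}, \eqref{eq:degree} and \eqref{eq:interface} are in linear
bijection with $\cS_0$, and the bijection preserves the interface. The congruences set aside
involve only the interface. After they are restored, the new system represents $\rho$. Step 5
does not change its solutions.

\subsection{Cost Analysis}\label{sec:cost}

\begin{proof}[End of the proof of Theorem~\ref{thm:round}]
Since $J\le\log_2W$, the numbers of unknowns and congruences are $\Os(1)$ throughout. The
columns of $S_l$ have degree less than $2a$ in $x$ and $\Os(W/c_l)\subseteq\Os(kW/a)$ in $y$. By
\eqref{eq:active}, they are read from the kernel of a mosaic of format $(O(a),\Os(kW/a))$, which
expresses the identities $w_eu=q_e\Gamma_e$. So Steps 1 to 4 have depth $\Os(1)$ and size
$\Os(kW)$.

Fix $l<J$. For $l\ge1$ and $m>l$, the polynomial $D_m$ and the entries of $Y_{l,m}$ are quotients
by $\Delta$ of determinants of vectors of $\cS_{c_l}$. Their degree in $x$ is less than
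$\sigma+rc_l=\Os(c_l)$. For $l=0$ it is $\Os(a)=\Os(c_0)$. The polynomial $\Theta_l$ divides
both $D_J$ and $D_{l+1}$, so it has the degree bound in $x$ of the former and the degree bound in
$y$ of the latter. As $c_l\le2c_{l+1}$, the congruences \eqref{eq:member} of index $l$ have the
following degrees.
\[
\begin{array}{l|cc}
&\deg_x&\deg_y\\ \hline
\text{coefficients}&\Os(c_l)&\Os(kW/a)\\
\text{modulus }\Theta_l^{\,l+1}&\Os(a/k)&\Os(W/c_l)
\end{array}
\]
Since $a/k\le c_l$, condition \eqref{eq:N} holds with $N=\Os(W)$. By Lemma~\ref{lem:short}, Step 5
has depth $\Os(1)$ and size $\Os(kW)$. It produces congruences of width $g'=\Os(a/k)$, with
$g'\deg_yw'=\Os(W)$, whose moduli have degree $\Os(kW/a)$ in $y$.

The congruences \eqref{eq:degree} and \eqref{eq:interface} have width $3\nu=\Os(a/k)$,
coefficients of degree $\Os(kW/a)$ in $y$, and moduli that do not depend on $y$. The congruences
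set aside have width at most $a/k$ and still satisfy \eqref{eq:type}. All new lengths are
$\Os(a/k)$. The output therefore has type $(\Os(a/k),\Os(W))$.
\end{proof}

\section{The characteristic polynomial over the integers}\label{sec:main}

\begin{proposition}\label{prop:rho}
Fix $0<\eta\le1$. With the assumptions of Proposition~\ref{prop:init}, the fraction $\rho$ can
be computed in lowest terms in depth $\Os(1)$ and size $\Os(n^{1+2\eta}d)$, with mosaics of
$\Os(1)$ blocks. Here $\Os$ hides a power of $\alpha\log(nd)$ whose exponent depends only on
$\eta$.
\end{proposition}
\begin{proof}
Let $k=2^{\lceil\eta\log_2(2n)\rceil}$. Start from the system of Proposition~\ref{prop:init},
and apply Algorithm~\ref{alg:round} until either $a<k$ or $\lceil1/\eta\rceil$ rounds have been
made. The number of rounds is constant, so all factors hidden in Theorem~\ref{thm:round} remain
polynomial in $\alpha\log(nd)$. We end with a system of type $(a,W)$, where $a=\Os(k)$ and
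$W=\Os(nd)$.

The identities $w_eu=q_e\Gamma_e$ for this system form a matrix over $\Q[y]$ with $\Os(k)$ rows
and columns and degree at most $W$. Its kernel is a line. By Cramer's rule, it contains a nonzero
polynomial vector of degree $\Os(kW)$. Lemma~\ref{lem:kernel} finds one from a mosaic of format
$(\Os(k),\Os(kW))$. Then $\rho=u_1/u_0$, and one gcd reduces this fraction.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there are a constant $C$ and a Monte Carlo algorithm with the following
property. Let $T\in\ZZ^{n\times n}$ be Toeplitz-like, Hankel-like or Toeplitz+Hankel-like of
displacement rank $\alpha\geq1$, given as in Section~\ref{sec:disp} with integer generators.
Suppose that the entries of $T$ and of its generators have at most $\beta$ bits. Then the
algorithm returns the characteristic polynomial and the minimal polynomial of $T$, with
probability at least $9/10$, in
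\[
O\big(\alpha^C(n^2\beta)^{1+\epsilon}\big)
\]
bit operations.
\end{theorem}

In particular, the cost is $O((n^2\beta)^{1+\epsilon})$ for every Toeplitz, Hankel or
Toeplitz+Hankel integer matrix with $\beta$-bit entries, singular or not.

\begin{proof}
Let $\eta=\min(1,\epsilon/4)$. The matrix $M=yI-T$ is nonsingular over $F$, and
$UM-MU=-(UT-TU)$. Apply Proposition~\ref{prop:rho} with $d=1$ to get the logarithmic derivative
$\rho$ of $\chi=\det M$. At a random integer $c$ we have $\chi(c)\ne0$, and
\begin{equation}\label{eq:exp}
\frac{\chi(y)}{\chi(c)}=\exp\int_c^y\rho
\end{equation}
as power series in $y-c$. Newton iteration computes this series to order $n+1$ in $O(\log n)$
stages. We shift back and make the result monic.

For the minimal polynomial, apply Proposition~\ref{prop:rho} to $\rho=z_1\tp M^{-1}z_2$, with
random $z_1,z_2\in\ZZ^n$. The monic denominator of $\rho$ in lowest terms is the minimal
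polynomial of $T$~\cite{Wie86,KP91}.

Both outputs are monic integer polynomials whose roots have modulus at most $n2^\beta$. Their
coefficients thus have $B=O(n(\beta+\log n))$ bits. The computation has depth $\Os(1)$ and size
$S=\Os(n^{1+2\eta})$, and its inputs have $O(\beta+\log n)$ bits. By Theorem~\ref{thm:sim}, it
costs
\[
(\alpha\log(n\beta))^{O(1)}\big(n^{2+4\eta}+(n^{2+2\eta}\beta)^{1+\eta}\big)
\subseteq O\big(\alpha^C(n^2\beta)^{1+\epsilon}\big)
\]
bit operations. The random integers fail with probability at most $0.01$, and the modular
execution with probability at most $0.02$. If a run meets an impossible operation or exceeds
the time bound, we stop it.
\end{proof}

\begin{corollary}\label{cor:det}
For every $\epsilon>0$ there is a constant $C$ with the following property. Let
$M\in\ZZ[y]^{n\times n}$ belong to one of the three classes, with displacement rank
$\alpha\geq1$, and be given as in Section~\ref{sec:disp}. Suppose that $M$ and its generators
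have entries in $\ZZ[y]$ of degree at most $d\ge1$, with coefficients of at most $\beta$ bits.
Then a Monte Carlo algorithm computes $\det M$, with probability at least $2/3$, in
\[
O\big(\alpha^C(n^2d(d+\beta))^{1+\epsilon}\big)
\]
bit operations.
\end{corollary}
\begin{proof}
Choose a random integer $c$. The entries and generators of $M(c)$ have $\SO(\beta+d)$ bits, up
to a factor logarithmic in $n$. So Theorem~\ref{thm:main} gives $\det M(c)$ within the bound. If
this value is zero, return $0$. Otherwise $M$ is nonsingular. Compute the logarithmic derivative
of $\chi=\det M$ by Proposition~\ref{prop:rho}, and recover $\chi$ from \eqref{eq:exp}, taken to
order $nd+1$, and from the known value $\chi(c)$. The coefficients of $\chi$ have
$B=O(n(\beta+\log(nd)))$ bits. Theorem~\ref{thm:sim} with $S=\Os(n^{1+2\eta}d)$ gives the result.
\end{proof}

The determinant in Corollary~\ref{cor:det} can have $\Omega(n^2d\beta)$ bits. For fixed $\alpha$
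the bound is therefore almost optimal whenever $d=O(\beta)$. The corollary applies, with constant
$\alpha$, to the resultant and to any one principal subresultant coefficient, with respect to
$x$, of two polynomials of $\ZZ[x,y]$ of degrees at most $n$ in $x$ and $d$ in $y$ with
$\beta$-bit coefficients. Indeed, each of these is the determinant of a matrix made of two
Toeplitz blocks.

\end{document}
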